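# The Impact of Skewness on Pro-cyclicality: Sharp Critical Levels for Value-at-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A historical risk estimate is pro-cyclical if it tends to be too high after volatile periods and too low after calm ones. Bräutigam and Kratz measure this by an asymptotic correlation and study its size. We ask what decides its sign.

For iid losses, Value-at-Risk has a critical level: it is pro-cyclical above that level and counter-cyclical below it. The level can equal 1, so pro-cyclicality is not always present. A second critical level appears when one compares windows with the same realized mean. Our main result is that, for the sample variance and the sample mean absolute deviation, both levels are monotone in van Zwet's skewness order, in opposite directions.

Sharp bounds over nonparametric families follow. For the variance, the largest value of the second level is $1-e^{-2}$ among log-concave laws. It is $1-\big(\frac{1-3\xi}{1-\xi}\big)^{1/\xi}$ among laws no more skewed than the Pareto law of tail index $1/\xi>4$. This bound never exceeds $80/81$, so the level 99% is always above it, whereas 97.5% is not.

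## 1 Introduction and Notation

Capital requirements are commonly computed from a window of past losses. Bräutigam, Dacorogna and Kratz [4, 5] compared such an estimate with the one from the following window. On stock indices, the logarithm of this look-forward ratio is negatively correlated with realized volatility, and part of the effect remains for iid data. Bräutigam and Kratz [6] computed the limiting correlation for Value-at-Risk (VaR), Expected Shortfall (ES) and expectiles, with the $r$-th absolute centred sample moment as volatility. See also [7], and [8] for the underlying limit theorems under mixing.

The iid examples in [6] are Gaussian and Student laws, which are symmetric. Theorem 3 of [6] also gives a general sign, through an identity $\operatorname{sgn}(\zeta)\Gamma_{12}=|\Gamma_{12}|$. We show below that this identity can fail for skewed losses.

This leads to three questions. From which confidence level on is VaR pro-cyclical? How does that level depend on the shape of the loss distribution? What remains once we remove the influence of the realized mean, which under a skewed law is correlated with both the risk estimate and the volatility?

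We show that the answers are governed by the convex transform order of van Zwet [12]. The comparison result, Theorem 4, reduces questions about whole families of laws to a computation for one law. This gives the sharp levels of Theorem 6.

Apart from [4–7], the closest work concerns skewness. The standardized odd central moments are monotone in this order [12], as are various quantile-based coefficients [9, 11]. We use the classical method of counting sign changes [10, 12]. We also use the fact that two convex functions of a random variable have nonnegative partial covariance after regression on that variable [2, Theorem 1.2(1)]. That inequality does not cover VaR, whose influence function is a step. To our knowledge, Theorems 4 and 6 are new.

The rest of this section fixes the framework. Section 2 states the results, Section 3 applies them, and Section 4 concludes. The proofs are in the Appendix.

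**Notation**

A loss $X$ has distribution function $F_X$, quantile function $q_X$ and mean $\mu=\mu_X$. For an integer $r\ge1$ and an iid sample with mean $\bar X_n$, let
$$\hat m(X,n,r)=\frac1n\sum_{j=1}^n|X_j-\bar X_n|^r .$$
This is the sample mean absolute deviation (MAD) for $r=1$ and the sample variance for $r=2$.

**Family of Distributions Considered**

All losses in our statements satisfy two conditions.

- $(C)$: $X$ has a density that is continuous and positive on an open interval $I_X$ and zero elsewhere.
- $(M_r)$: $\mathbb E|X|^{2r}<\infty$.

We write $X\le_cY$, and call $Y$ more skewed to the right than $X$, if $\psi=q_X\circ F_Y$ is concave on $I_Y$. Here $\psi(Y)$ has the law of $X$, and $\psi'$ is continuous and positive by $(C)$.

For $\xi>0$, let $\mathcal C_\xi$ be the family of laws for which $(1-F_X)^{-\xi}$ is convex on $I_X$. Equivalently, $X\le_cZ$ for the Pareto law $\mathbb P(Z>z)=z^{-1/\xi}$, $z\ge1$. Let $\mathcal C_0$ be the family for which $-\log(1-F_X)$ is convex, that is, $X\le_c Z$ with $Z$ exponential.

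These families increase with $\xi$. By [3], $\mathcal C_0$ contains every log-concave density, and $\mathcal C_\xi$ contains every density $f$ with $f^{-\xi/(1+\xi)}$ convex. In particular, the Student law with $\nu$ degrees of freedom lies in $\mathcal C_{1/\nu}$.

**Risk Measures**

We consider $\zeta=\int_0^1q_X(u)\,\pi(du)$. Here $\pi$ is a probability measure on $(0,1)$ made up of finitely many point masses and a part with bounded density. VaR at level $p$ corresponds to $\pi=\delta_p$, and ES at level $p$ to the uniform law on $(p,1)$. The other two estimators in [6] are an average of sample quantiles and, for the expectile, a single sample quantile.

The influence functions of the historical estimator $\hat\zeta_n$ and of $\hat m(X,n,r)$ are
$$a(x)=\int_0^1\big(\mathbf 1_{\{x>q_X(u)\}}-(1-u)\big)\,q_X'(u)\,\pi(du),\tag{1}$$
$$g(x)=|x-\mu|^r-\mathbb E|X-\mu|^r-r\,\mathbb E\big[\operatorname{sgn}(X-\mu)|X-\mu|^{r-1}\big](x-\mu).\tag{2}$$
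Both are centred. The function $a$ is nondecreasing, nonconstant and $O(1+|x|)$, and $g$ is convex.

Up to $o_P(n^{-1/2})$, the two estimation errors are the sample averages of $a(X_j)$ and $g(X_j)$. For the four estimators of [6], these representations and their conditions are given in [6, Appendices A.1 and B.1]. For sample quantiles, $(C)$ and $(M_r)$ suffice. Our results are statements about (1) and (2), and we use the representations only to interpret them.

**Setup of Statistical Framework**

Let $\hat\zeta_n'$ be the estimate from the next $n$ observations, and suppose $\zeta\neq0$. The representations and the delta method show that
$$\sqrt n\,\Big(\log\big|\hat\zeta'_n/\hat\zeta_n\big|,\ \ \hat m(X,n,r)-\mathbb E|X-\mu|^r,\ \ \bar X_n-\mu\Big)$$
has a normal limit. Let $\rho$ be the correlation of the first two coordinates of the limit, which is the quantity studied in [6]. Let $\rho^*$ be their conditional correlation given the third coordinate. Put
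$$R(x)=g(x)-\frac{\operatorname{Cov}(g(X),X)}{\operatorname{Var}X}(x-\mu),\qquad \Gamma=\mathbb E[a(X)g(X)],\qquad \Gamma^*=\mathbb E[a(X)R(X)].$$
Then
$$\rho=\frac{-\operatorname{sgn}(\zeta)\,\Gamma}{\sqrt{2\operatorname{Var}a(X)\operatorname{Var}g(X)}},\qquad 
\rho^*=\frac{-\operatorname{sgn}(\zeta)\,\Gamma^*}{\sqrt{\Big(2\operatorname{Var}a(X)-\frac{\operatorname{Cov}(a(X),X)^2}{\operatorname{Var}X}\Big)\operatorname{Var}R(X)}}.\tag{3}$$

**Definition 1.** The risk measure is *pro-cyclical* for $X$ if $\Gamma>0$, and *counter-cyclical* if $\Gamma<0$. It is pro-cyclical, respectively counter-cyclical, *at fixed mean* if $\Gamma^*>0$, respectively $\Gamma^*<0$.

For a positive capital requirement $\zeta$, the two kinds of pro-cyclicality mean $\rho<0$ and $\rho^*<0$. The signs of $\Gamma$ and $\Gamma^*$ do not depend on location or scale.

## 2 Results on Pro-cyclicality

We first consider a single law, then two ordered laws, and finally whole families.

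### 2.1 Considering one distribution

The cyclicality of VaR changes sign at most once as the level varies.

**Proposition 2.** *For every integer $r\ge1$ there are unique levels $\ell_r(X)\in[0,1]$ and $\ell_r^*(X)\in(0,1)$ such that, for VaR at any level $p\in(0,1)$,*
$$\operatorname{sgn}\Gamma=\operatorname{sgn}\big(p-\ell_r(X)\big),\qquad \operatorname{sgn}\Gamma^*=\operatorname{sgn}\big(p-\ell_r^*(X)\big).$$
*They satisfy $\ell_r(-X)=1-\ell_r(X)$ and $\ell^*_r(-X)=1-\ell^*_r(X)$. If $\operatorname{Cov}(g(X),X)\ge0$, then $\ell_r(X)\le\ell_r^*(X)$.*

We call these the *critical levels*. The next result describes what holds without any assumption on the shape of the law.

**Proposition 3.** *Let $r\ge1$ be an integer.*

*(i) If $X=1-Y$ with $Y$ standard exponential, then $\ell_r(X)=1$, and the risk measure is counter-cyclical for every $\pi$.*

*(ii) If $\pi$ has a nondecreasing, nonconstant density, as for ES at any level, then the risk measure is pro-cyclical at fixed mean for every $X$.*

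*(iii) Suppose $\pi$ has a density $\varphi$ that is continuous on $[0,1]$. Then $\Gamma^*\ge0$ for every $X$ if and only if $\varphi$ is nondecreasing.*

The condition in (iii) is Acerbi's criterion for coherence [1]. Part (ii) is a strict form of the inequality from [2] mentioned above.

The law in (i) has mean 0 and variance 1, and it satisfies the hypotheses of [6, Theorem 3]. For $r=2$ and VaR at a level $p>1/e$, formula (3) gives
$$\rho=\tfrac14(\log p)^2\sqrt{p/(1-p)}>0 .\tag{4}$$
So the final equality in that theorem, which replaces the covariance by its absolute value, needs an additional hypothesis.

### 2.2 Considering ordered distributions

We now state the main result.

**Theorem 4.** *Let $r\in\{1,2\}$ and $X\le_cY$.*

*(i) For every $\pi$, if the risk measure is pro-cyclical for $X$, then it is pro-cyclical for $Y$. In particular,*
$$\ell_r(X)\ge\ell_r(Y).$$

*(ii) If VaR at level $p$ is pro-cyclical at fixed mean for $Y$, then it is so for $X$. That is,*
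$$\ell_r^*(X)\le\ell_r^*(Y).$$

*Statement (i) is false for every integer $r\ge3$.*

Skewness to the right therefore widens the range of levels at which pro-cyclicality is observed. It narrows the range at which the effect survives conditioning on the realized mean.

**Remark 5.** For $r\in\{1,2\}$, the coefficients $1-2\ell_r$ and $2\ell_r^*-1$ are invariant under increasing affine maps, odd under reflection and monotone in $\le_c$. Hence they are measures of skewness in the sense of [9, 11].

### 2.3 Considering families of distributions

For $0<\xi<1/(2r)$, define
$$p_1(\xi)=1-\Big(1+\frac{\xi}{(1-\xi)^{1-1/\xi}-2}\Big)^{-1/\xi},\qquad p_2(\xi)=1-\Big(\frac{1-3\xi}{1-\xi}\Big)^{1/\xi}.$$
For every integer $r\ge1$, define $p_r(0)=1-e^{-q_r}$. Here $q_r$ is the unique positive root of
$$\mathbb E|q+Y-1|^r=\mathbb E|Y-1|^r+q\,\mathbb E\big[(Y-1)|Y-1|^r\big],\tag{5}$$
with $Y$ standard exponential.

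**Theorem 6.** *The following bounds hold, and each is attained.*

*(i) Let $r\in\{1,2\}$, $0<\xi<1/(2r)$ and $X\in\mathcal C_\xi$. Then $\ell_r^*(X)\le p_r(\xi)$, with equality for the Pareto law.*

*(ii) Let $r\ge1$ be any integer and $X\in\mathcal C_0$. Then $\ell^*_r(X)\le p_r(0)$, with equality for the exponential law. We have*
$$p_1(0)=1-e^{-1/(e-2)},\qquad p_2(0)=1-e^{-2},\qquad \lim_{r\to\infty}p_r(0)=1 .$$

*(iii) Let $k\ge1$ and suppose $F_X^{1/k}$ is concave on $I_X$. Then*
$$\ell_2(X)\le\Big(1-\frac2{(k+1)^2}\Big)^k,$$
*with equality for $F_X(x)=x^k$ on $(0,1)$.*

For a log-concave density, (ii) applies to both $X$ and $-X$. This gives the sharp two-sided bound $1-p_r(0)\le\ell_r^*(X)\le p_r(0)$. Part (iii) with $k=1$ says that, for $r=2$, VaR above the median is pro-cyclical whenever the density is nonincreasing on $I_X$.

## 3 Application

### 3.1 Comparing regulatory levels

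Table 1 lists the sharp levels, rounded to three decimals. For higher moments, $p_3(0)\approx0.911$ and $p_4(0)\approx0.933$.

| tail index $1/\xi$ | $\infty$ | 10 | 6 | 5 | $\downarrow4$ | 3 |
|---|---|---|---|---|---|---|
| MAD, $p_1(\xi)$ | 0.751 | 0.796 | 0.828 | 0.846 | 0.873 | 0.921 |
| variance, $p_2(\xi)$ | 0.865 | 0.919 | 0.953 | 0.969 | 0.988 | – |

*Table 1: Level above which VaR is pro-cyclical at fixed mean throughout $\mathcal C_\xi$.*

Since the families are nested, $p_2(\xi)$ is nondecreasing. Its limit at $\xi=1/4$, where the Pareto law loses its fourth moment, is $1-3^{-4}=80/81$. For $r=2$ we also have $\operatorname{Cov}(g(X),X)=\mathbb E(X-\mu)^3$. Theorem 6 and Proposition 2 therefore give the following.

**Corollary 7.** *Let $r=2$ and $X\in\mathcal C_\xi$ for some $\xi<1/4$. Then VaR at every level $p>80/81$ is pro-cyclical at fixed mean, and no smaller constant has this property. If also $\mathbb E(X-\mu)^3\ge0$, VaR at these levels is pro-cyclical without conditioning as well.*

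The corollary covers the levels 99% and 99.5%. In contrast, 95% VaR is counter-cyclical at fixed mean for the Pareto law of index 6. The same holds for 97.5% VaR at index 4.5. By Proposition 3(ii), ES has no such exceptions.

### 3.2 Symmetric and lognormal losses

For a symmetric law, both critical levels equal $1/2$ and $\Gamma=\Gamma^*$. Hence ES at every level and VaR above the median are pro-cyclical, in agreement with the examples in [6]. For $r\in\{1,2\}$, Theorem 4(i) extends this conclusion to all increasing convex transforms of such laws.

Concave transforms can behave differently. Let $W=e^{\sigma N}$ with $N$ standard normal, so that $1-W$ is the loss on a long position. By Theorem 4 and reflection, $\ell_2(1-W)$ is nondecreasing in $\sigma$. Appendix C shows that it equals 1 exactly when $\sigma^2\ge\log2$.

Appendix C also shows that $\ell_2^*(W)\to1$ as $\sigma\to\infty$. So the shape assumption in Corollary 7 cannot be replaced by the existence of all moments.

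## 4 Conclusion

For iid losses, the sign of the cyclicality depends on the law. At fixed realized mean, ES is always pro-cyclical, while VaR is so only above a critical level. For the MAD and the variance, both this level and its unconditional counterpart are monotone in skewness, and Pareto laws give the worst cases at fixed mean.

Our results concern the limiting correlation for iid data. For $r\ge3$ we have proved Theorem 4(ii) only when $Y$ is exponential, and we do not know whether it holds for every $Y$.

# APPENDIX

Appendix A contains two lemmas, Appendix B proves the results of Section 2, and Appendix C computes the critical levels of particular laws.

## A Sign changes and covariances

A function on an interval has *pattern* $(+,-)$ if it is nonnegative to the left of some $t_0\in[-\infty,\infty]$ and nonpositive to the right. The pattern is *strict* if both inequalities are strict. Pattern $(-,+)$ is defined likewise.

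Let $H$ be continuous with pattern $(+,-)$, let $w\ge0$ be nonincreasing, and let $\lambda$ be a positive measure. Whenever the integrals exist,
$$\int H\,d\lambda\ge0\quad\Longrightarrow\quad\int wH\,d\lambda\ge0 .\tag{6}$$
For interior $t_0$ this follows from $(w-w(t_0))H\ge0$. Otherwise $H$ has a single sign and the claim is immediate.

If $\mathbb Eh(Y)=0$, put $H(t)=\mathbb E[h(Y)\mathbf 1_{\{Y>t\}}]$. For nondecreasing $v$ with $v(Y)h(Y)$ integrable, Fubini's theorem gives the absolutely convergent representation
$$\mathbb E[v(Y)h(Y)]=\int H\,dv.\tag{7}$$
It extends by linearity to differences of such functions $v$.

**Lemma 8.** *Let $Y$ satisfy $(C)$ and $\mathbb Eh(Y)=0$. If $\{y\in I_Y:h(y)<0\}$ is an interval, then $H$ has pattern $(-,+)$ on $I_Y$. The pattern is strict if $h\neq0$ almost everywhere.*

*Proof.* We have $H'=-hF_Y'$ almost everywhere. So $H$ is successively nonincreasing, nondecreasing and nonincreasing, strictly so if $h\ne0$ almost everywhere. It tends to 0 at both ends of $I_Y$. ∎

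The second lemma is the main step towards Theorem 4(ii). It says that a nonnegative covariance between a monotone and a unimodal function survives any decreasing change of density.

**Lemma 9.** *Let $\nu$ be a probability measure with a positive continuous density on an open interval $I$. Let $L$ be bounded and continuous, strictly increasing up to some $q\in I$ and strictly decreasing afterwards. Let $G$ be nondecreasing and $w>0$ nonincreasing, with $G,w,Gw\in L^1(\nu)$. Write $\nu_w$ for the probability measure proportional to $w\,d\nu$. Then*
$$\operatorname{Cov}_\nu(G,L)\ge0\quad\Longrightarrow\quad\operatorname{Cov}_{\nu_w}(G,L)\ge0 .$$

*Proof.* Let $\bar G$ and $\bar L$ be the $\nu$-means, and set
$$C(t)=\int_{(t,\infty)}(L-\bar L)\,d\nu .\tag{8}$$
Lemma 8, applied to $\bar L-L$, shows that $C$ has strict pattern $(+,-)$. By (7), $\operatorname{Cov}_\nu(G,L)=\int C\,dG$.

*Step 1: Choice of centring constants.* We may assume that $G$ is nonconstant. Let $\beta=\int G\,d\nu_w$. Chebyshev's covariance inequality gives $\beta\le\bar G$. Choose $m\in I$ such that $G\le\beta$ to the left of $m$ and $G\ge\beta$ to the right. Put
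$$\theta=\min\{L(m),\bar L\},\qquad j=(G-\beta)(L-\theta),\qquad J(s)=\int_{(-\infty,s)}j\,d\nu .$$
Then $\operatorname{Cov}_{\nu_w}(G,L)=\int j\,d\nu_w$. We can write $w=\int_0^\infty\mathbf 1_{\{w>z\}}\,dz$, where each set $\{w>z\}$ is an initial segment of $I$. So it suffices to prove $J\ge0$. We have $J(-\infty)=0$ and
$$J(\infty)=\operatorname{Cov}_\nu(G,L)+(\bar G-\beta)(\bar L-\theta)\ge0 .$$

*Step 2: The case $L(m)\le\bar L$.* Here $\theta=L(m)$.

If $m\le q$, then $j\ge0$ up to $q$. Beyond $q$, the first factor of $j$ is nonnegative and the second decreases.

If $m>q$, then $j\le0$ beyond $q$. Before $q$, the first factor is nonpositive and the second increases.

In both cases $j$ has pattern $(+,-)$. Thus $J$ is first nondecreasing and then nonincreasing, and so $J\ge0$.

*Step 3: The case $L(m)>\bar L$.* Here $\theta=\bar L$, and $\{L>\bar L\}$ is an interval containing $m$. Hence $j$ has pattern $(+,-)$ on each side of $m$. It only remains to check that $J(m)\ge0$. We have
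$$J(m)=\operatorname{Cov}_\nu\big(\min(G,\beta),L\big)=\int C\,d\min(G,\beta).$$
The measure $d\min(G,\beta)$ has a nonincreasing density with respect to $dG$. This density is 1 before $m$, lies in $[0,1]$ at $m$, and is 0 afterwards. So (6) gives $J(m)\ge0$. ∎

## B Proofs of Section 2

### B.1 Proofs of Subsection 2.1

On $I_X$, define
$$H_X(t)=\mathbb E[g(X)\mathbf 1_{\{X>t\}}],\qquad K_X(t)=\mathbb E[R(X)\mathbf 1_{\{X>t\}}].$$
By (7), $\Gamma=\int H_X\,da$ and $\Gamma^*=\int K_X\,da$. For VaR at level $p$, these are positive multiples of $H_X(q_X(p))$ and $K_X(q_X(p))$.

**Proof of Proposition 2.** The functions $g$ and $R$ are convex and centred, and neither vanishes on an interval. For $r\ge2$ this follows from strict convexity. For $r=1$ they are piecewise affine with one convex kink. If one of them vanished on one side of the kink, it would be positive on the other side and could not be centred.

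By Lemma 8, $H_X$ and $K_X$ have strict pattern $(-,+)$. Since
$$\int K_X(t)\,dt=\mathbb E[XR(X)]=0,\tag{9}$$
the sign change of $K_X$ lies inside $I_X$. The critical levels are the values of $F_X$ at the two sign changes.

The reflection rule follows from $H_{-X}(-t)=-H_X(t)$ and $K_{-X}(-t)=-K_X(t)$. The last claim follows from
$$H_X(t)-K_X(t)=\frac{\operatorname{Cov}(g(X),X)}{\operatorname{Var}X}\operatorname{Cov}\big(X,\mathbf 1_{\{X>t\}}\big),$$
in which the last covariance is positive. ∎

Let $t_*$ be the zero of $K_X$. For a nondecreasing convex $v$ with $v(X)R(X)$ integrable, (7) and (9) give
$$\mathbb E[v(X)R(X)]=\int\big(v'(t)-v'(t_*)\big)K_X(t)\,dt\ge0,\tag{10}$$
where $v'$ is the right derivative. The inequality is strict unless $v$ is affine on $I_X$.

**Proof of Proposition 3.** (i) Let $g$ be the function (2) for $Y$, so that $\mathbb Eg(Y)=\mathbb Eg'(Y)=0$. By lack of memory, for $t>0$,
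$$H_Y(t)=e^{-t}\,\mathbb E\big[g(Y+t)-g(Y)-tg'(Y)\big].$$
This is positive because $g$ is convex and not affine. Hence $H_{1-Y}<0$ on $(-\infty,1)$, and $\Gamma<0$ for every $\pi$. For $r=2$ we get $H_Y(t)=t^2e^{-t}$ and $\operatorname{Var}g(Y)=8$, which gives (4).

(ii) If $\pi$ has density $\varphi$, then $a'=\varphi\circ F_X$ almost everywhere. So $a$ is convex and not affine, and (10) applies.

(iii) Sufficiency follows from (10). For necessity, suppose that $\varphi(u_1)>\varphi(u_2)$ with $0<u_1<u_2<1$. Let $V$ take the values $-1,0,1$ with probabilities $u_1,\ u_2-u_1,\ 1-u_2$. Let $R_V$ be the residual of $|V-\mu_V|^r$ after regression on $1$ and $V$.

By orthogonality, the three numbers $R_V(i)\mathbb P(V=i)$ equal $\eta\,(1,-2,1)$ for some $\eta$. We have $\eta>0$, because $|x-\mu_V|^r$ has a positive second difference on $\{-1,0,1\}$. For a primitive $a_V$ of $\varphi\circ F_V$, it follows that
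$$\mathbb E[a_V(V)R_V(V)]=\eta\,\big(\varphi(u_2)-\varphi(u_1)\big)<0 .$$

Now take $X=V+\varepsilon N$, with $N$ an independent standard normal variable. As $\varepsilon\to0$, we have $X\to V$ in every $L^s$, and $\varphi\circ F_X\to\varphi\circ F_V$ boundedly and almost everywhere. So $\Gamma^*$ converges to the negative number above. ∎

### B.2 Proofs of Subsection 2.2

Write $X=\psi(Y)$, with $\psi'$ positive and nonincreasing on $I=I_Y$. Jensen's inequality gives
$$c:=\psi^{-1}(\mu_X)\le\mu_Y .$$
The expectations below involve joint moments of $X$ and $Y$ of order at most $r+1\le2r$, so they are finite.

**Proof of Theorem 4(i).** We show that $\Gamma(Y)\le0$ implies $\Gamma(X)\le0$.

*Step 1: A trilinear form.* Call $v:I\to\mathbb R$ admissible if it is nondecreasing, nonconstant and satisfies $\mathbb Ev(Y)=0$. Put
$$\tau(v_1,v_2,v_3)=\mathbb E[v_1(Y)v_2(Y)v_3(Y)].$$
Define $b_Y(y)=y-\mu_Y$ if $r=2$, and $b_Y(y)=2\big(\mathbf 1_{\{y>\mu_Y\}}-\mathbb P(Y>\mu_Y)\big)$ if $r=1$. Define $b_X$ likewise. By (2), the function $g$ of $Y$ equals $(y-\mu_Y)b_Y(y)$ up to a constant. Therefore
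$$\Gamma(Y)=\tau(a_Y,\ y-\mu_Y,\ b_Y),\qquad \Gamma(X)=\tau(a_X\circ\psi,\ \psi-\mu_X,\ b_X\circ\psi).$$

*Step 2: Changing one argument.* For admissible $v_1,v_2$, Chebyshev's inequality gives $\mathbb E[v_1v_2]>0$. The product $v_1v_2$ is nonincreasing where both factors are negative, nondecreasing where both are positive, and nonpositive in between. So Lemma 8 applies to $h=v_1v_2-\mathbb E[v_1v_2]$, and
$$\tau(v_1,v_2,v_3)=\int H\,dv_3,$$
where $H$ has pattern $(-,+)$. By (6) applied to $-H$, the inequality $\tau\le0$ is preserved when $dv_3$ is replaced by $\psi'\,dv_3$. By symmetry, the same holds for each argument.

*Step 3: Changing all three arguments.* By (1), $d(a_X\circ\psi)=\psi'\,da_Y$. Step 2 therefore lets us replace the first argument of $\Gamma(Y)$ by that of $\Gamma(X)$, and then the second. For $r=2$ it also replaces the third, which finishes the proof.

For $r=1$, we have reached $2H(\mu_Y)\le0$, where $H$ belongs to $v_1=a_X\circ\psi$ and $v_2=\psi-\mu_X$. Since $v_2$ is strictly increasing, $v_1v_2$ is strictly monotone on each of the two intervals where it is positive. Hence $h\ne0$ almost everywhere, and the pattern of $H$ is strict. As $c\le\mu_Y$, we conclude that $\Gamma(X)=2H(c)\le0$. ∎

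**Proof of Theorem 4(ii).** Let $q$ be the zero of $K_Y$, and put $A=\{Y>q\}=\{X>\psi(q)\}$. We must show that $K_X(\psi(q))\ge0$. Only Step 2 uses the restriction on $r$.

*Step 1: A unimodal ratio.* On $I$, put
$$\gamma(t)=\operatorname{Cov}\big(Y,\mathbf 1_{\{Y>t\}}\big)>0,\qquad \nu(dt)=\frac{\gamma(t)\,dt}{\operatorname{Var}Y},\qquad L(t)=\frac{\operatorname{Cov}(\mathbf 1_A,\mathbf 1_{\{Y>t\}})}{\gamma(t)} .$$
By (7), $\nu$ is a probability measure. Direct calculation gives
$$L(t)=\frac{1-F_Y(q)}{\mu_Y-\mathbb E[Y\mid Y\le t]}\quad(t\le q),\qquad L(t)=\frac{F_Y(q)}{\mathbb E[Y\mid Y>t]-\mu_Y}\quad(t\ge q).$$
Thus $L$ satisfies the hypotheses of Lemma 9. Let $C$ be given by (8), and define
$$G(t)=r\operatorname{sgn}\big(\psi(t)-\mu_X\big)\,|\psi(t)-\mu_X|^{r-1}.$$

The functions $\psi'$ and $G\psi'$ are $\nu$-integrable by (7). So is $G$, because
$$\int|G|\gamma\,dt\le\mathbb E\big[(Y-\mu_Y)^2\big(|G(Y)|+|G(\mu_Y)|\big)\big].$$
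The derivative of $|\psi-\mu_X|^r$ is $G\psi'$. By (7), $\operatorname{Cov}_{\nu_{\psi'}}(G,L)$ is therefore a positive multiple of
$$\operatorname{Cov}(X,Y)\operatorname{Cov}\big(|X-\mu_X|^r,\mathbf 1_A\big)-\operatorname{Cov}\big(|X-\mu_X|^r,Y\big)\operatorname{Cov}(X,\mathbf 1_A).$$
Adding an affine function of $X$ to $|X-\mu_X|^r$ does not change this expression. With $R$ the residual for $X$, it equals
$$\operatorname{Cov}(X,Y)\,K_X(\psi(q))-\mathbb E[YR(X)]\operatorname{Cov}(X,\mathbf 1_A).\tag{11}$$

We may also apply this computation with $\psi$ the identity. Then (11) vanishes by the choice of $q$, so
$$\int C\,dG_0=0,\qquad\text{where } G_0(t)=r\operatorname{sgn}(t-\mu_Y)|t-\mu_Y|^{r-1}.\tag{12}$$

*Step 2: Changing the function.* We claim that
$$\operatorname{Cov}_\nu(G,L)=\int C\,dG\ge0 .\tag{13}$$
Recall that $C$ has strict pattern $(+,-)$. For $r=2$ we have $dG=\psi'\,dG_0$, so (13) follows from (6) and (12). For $r=1$, (12) says that $C(\mu_Y)=0$. Then $\int C\,dG=2C(c)\ge0$ because $c\le\mu_Y$.

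*Step 3: Changing the measure.* By (13) and Lemma 9 with $w=\psi'$, expression (11) is nonnegative. Since $Y=\psi^{-1}(X)$ is an increasing convex function of $X$, (10) gives $\mathbb E[YR(X)]\ge0$. Both covariances in (11) are positive. Hence $K_X(\psi(q))\ge0$. ∎

**Failure of Theorem 4(i) for $r\ge3$.** Let $Y$ be symmetric with values in $(-2,2)$, and put $X_\varepsilon=Y+\varepsilon Y^2$ for $|\varepsilon|<1/4$. Then $X_\varepsilon\le_cY$ for $\varepsilon<0$. Write $U=X_\varepsilon-\mathbb EX_\varepsilon$. For VaR at level $1/2$, $\Gamma(X_\varepsilon)$ has the sign of
$$\mathbb E\big[\operatorname{sgn}(Y)|U|^r\big]-r\,\mathbb E\big[\operatorname{sgn}(U)|U|^{r-1}\big]\,\mathbb E[\operatorname{sgn}(Y)U].$$
This vanishes at $\varepsilon=0$, where its derivative is
$$r\operatorname{Cov}\big(|Y|^{r-1}-(r-1)\,\mathbb E|Y|\;|Y|^{r-2},\ Y^2\big).$$
For the uniform law on $\{-1,0,1\}$, the last expression equals $\frac{2r}{27}(5-2r)<0$. By weak continuity, it is also negative for some symmetric $Y$ on $(-2,2)$ satisfying $(C)$. For this $Y$ and small $\varepsilon<0$, we have $\Gamma(X_\varepsilon)>0=\Gamma(Y)$. ∎

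### B.3 Proofs of Subsection 2.3

**Proof of Theorem 6.** Appendix C shows that the stated bounds are the critical levels of the three extremal laws. Part (i), and the bound in (ii) for $r\le2$, then follow from Theorem 4(ii). In (iii), concavity of $F_X^{1/k}$ means that $Z\le_cX$ for $F_Z(z)=z^k$, so Theorem 4(i) applies.

It remains to treat (ii) for $r\ge3$. We use the proof of Theorem 4(ii) with $Y$ standard exponential and $q=q_r$. Only (13) needs a new argument.

*Step 1: Locating $q_r$.* Let $\iota_r=\int_0^1(1-y)^re^{-y}\,dy$. For $t\ge1$, evaluating the three expectations in (5) gives
$$e^tK_Y(t)=\frac{r!}{e}\big(e^t-1-(r+1)t\big)-\Big[e^{t-1}\int_0^{t-1}y^re^{-y}\,dy+\iota_r-t\,\iota_{r+1}\Big].$$
We have $\iota_r\ge\iota_{r+1}$ and $\iota_{r+1}\le1/(r+2)$. So for $t\ge2$ the square bracket is at least
$$\frac{(t-1)^{r+1}}{r+1}-\frac{t-1}{r+2}>0 .$$
Since $e^{2.3}<10<1+4\cdot2.3$, we get $K_Y(2.3)<0$. Together with $K_Y(q)=0$, this yields
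$$q>2.3,\qquad \frac{e^q-1}{q}>r+1\ge4 .\tag{14}$$
In particular, $p_r(0)\to1$ as $r\to\infty$.

*Step 2: The shape of $C$.* Here $\nu(dt)=te^{-t}\,dt$. After multiplying $L$ by $e^q$, we have $L(t)=(e^{\min(t,q)}-1)/t$ and $\bar L=q$. Therefore
$$C(t)=\begin{cases}q\big(1-(1+t)e^{-t}\big)-(t-1+e^{-t}),&t\le q,\\ e^{-t}\big(e^q-1-q(1+t)\big),&t\ge q.\end{cases}$$
Because $e^q>1+q+q^2$ for $q\ge2$, the zero of $C$ is $t_0=(e^q-1)/q-1>q$. By (14), $t_0>3$.

For $0<u\le1$, put $D(u)=(2-u)C(1+u)-(2+u)C(1-u)$. Then
$$e\,D(u)=q\big[2(4-u^2)\sinh u-2eu\big]-4eu+4\sinh u+2u\cosh u .$$
Using $\sinh u\ge u+u^3/6$ and $\cosh u\ge1+u^2/2$, and then $q>2.3$, we obtain
$$\frac{e\,D(u)}u\ge q(8-2e-u^2)-4e+6+\tfrac53u^2\ge24.4-8.6e-\tfrac{19}{30}u^2>0 .$$
Since $t_0-1>2$ and $C\ge0$ on $[0,2]$, it follows that
$$(t_0-1-u)\,C(1+u)\ge(t_0-1+u)\,C(1-u),\qquad0<u\le1 .\tag{15}$$

*Step 3: Moving the centre from $1$ to $c$.* Let $d=r-2\ge1$, so that (12) reads $\int|t-1|^dC(t)\,dt=0$. Put $\lambda=(t_0-1)/(t_0-c)\in(0,1]$. Then
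$$\lambda(t-c)=(t-1)+(1-\lambda)(t_0-t).$$
For $t\ge t_0$ we have $0\le\lambda(t-c)\le t-1$ and $C(t)\le0$. For $t<t_0$ we have $C(t)\ge0$, and we bound the convex function $|\cdot|^d$ from below by its tangent at $t-1$. Together these give
$$\lambda^d\int_0^\infty|t-c|^dC(t)\,dt\ \ge\ d(1-\lambda)\int_0^{t_0}\operatorname{sgn}(t-1)\,|t-1|^{d-1}(t_0-t)\,C(t)\,dt .$$
On the right, the integral over $(0,2)$ is nonnegative by (15), and the integrand is nonnegative on $(2,t_0)$. Hence $\int|t-c|^dC(t)\,dt\ge0$.

*Step 4: Conclusion.* We have $dG=r(r-1)\,w(t)\,|t-c|^d\,dt$, where
$$w(t)=\psi'(t)\Big(\frac{\psi(t)-\psi(c)}{t-c}\Big)^d .$$
By concavity of $\psi$, the function $w$ is positive and nonincreasing. So (6) and Step 3 give (13). ∎

## C Explicit Formulas for the Critical Levels

Let $\phi$ be a positive multiple of $|x-\mu|^r$ plus an affine function, and put $b=\operatorname{Cov}(\phi(X),X)/\operatorname{Var}X$. Then $K_X(t)$ has the sign of
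$$\mathbb E[\phi(X)\mid X>t]-\mathbb E\phi(X)-b\big(\mathbb E[X\mid X>t]-\mu\big).\tag{16}$$
By Proposition 2, this expression has exactly one zero in $I_X$.

**Exponential law.** By lack of memory, the vanishing of (16) is equation (5). For $r=2$ it reads $q^2=2q$, so $q_2=2$. For $r=1$ and $q\ge1$ it reads $q=2/e+q(4/e-1)$, so $q_1=1/(e-2)$.

**Pareto law.** Put $\alpha=1/\xi$. Then $\mathbb E[Z^j\mid Z>t]=t^j\alpha/(\alpha-j)$ for $j<\alpha$, and $\mu=\alpha/(\alpha-1)$.

For $r=2$, take $\phi(x)=x^2$. Then $b=2(\alpha-1)/(\alpha-3)$, and (16) equals
$$\alpha(t-1)\Big(\frac{t+1}{\alpha-2}-\frac2{\alpha-3}\Big).$$
Its zero is $t=(\alpha-1)/(\alpha-3)$, and $1-t^{-\alpha}=p_2(\xi)$.

For $r=1$, take $\phi(x)=(x-\mu)_+$ and put $E_\alpha=\mu^{\alpha-1}=(1-\xi)^{1-1/\xi}$. This number increases from $2$ to $e$ as $\alpha$ runs over $(2,\infty)$. We have $\mathbb E\phi(Z)=1/((\alpha-1)E_\alpha)$ and $b=2/E_\alpha$. For $t\ge\mu$, (16) equals
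$$\mu(t-1)\Big(1-\frac2{E_\alpha}\Big)-\frac1{(\alpha-1)E_\alpha},$$
which vanishes at $t=1+\xi/(E_\alpha-2)$.

This root satisfies $t\ge\mu$ provided $E_\alpha-2\le1-\xi$. For $\alpha\ge4$ the inequality follows from $e-2<3/4$. For $2<\alpha\le4$ it follows from $(4/3)^3-2<1/2$. So the critical level is $1-t^{-\alpha}=p_1(\xi)$.

**Power law.** For $F_Z(z)=z^k$ on $(0,1)$, we have $\mathbb E[Z^j\mid Z\le t]=t^jk/(k+j)$. With $r=2$, this gives
$$H_Z(t)=t^k(1-t)\Big(\frac{k(1+t)}{k+2}-\frac{2k^2}{(k+1)^2}\Big).$$
The zero is $t=1-2/(k+1)^2$, and $\ell_2(Z)=t^k$.

**Lognormal law.** Let $W=e^{\sigma N}$, $\omega=e^{\sigma^2}$ and $r=2$. With $\Phi$ the standard normal distribution function, put $\Delta_j=\Phi(z)-\Phi(z-j\sigma)$. Then
$$H_W(e^{\sigma z})=\omega(\omega\Delta_2-2\Delta_1),\qquad K_W(e^{\sigma z})=\omega^2\big(\Delta_2-(\omega+1)\Delta_1\big).$$
The ratio $\Delta_2/\Delta_1$ exceeds 1 and tends to 1 as $z\to-\infty$. Hence $\ell_2(W)=0$, or equivalently $\ell_2(1-W)=1$, exactly when $\omega\ge2$.

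For fixed $z$, both $\Delta_1$ and $\Delta_2$ tend to $\Phi(z)$ as $\sigma\to\infty$. So $K_W(e^{\sigma z})$ is eventually negative, and $\ell_2^*(W)\to1$.
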